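# A Sharp Mahler Measure Condition for Event-Based Synchronization by Stable Filters with Application to Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Mo and Ishii showed that an event-based protocol synchronizes identical single-input stochastic linear agents on a connected undirected graph if their Mahler measure is below $(\kappa+1)/(\kappa-1)$, where $\kappa>1$ is the Laplacian eigenratio. This paper determines how far the bound can be raised when the constant gain is replaced by a stable time-invariant filter, common to all agents and designed from the whole Laplacian spectrum. The best constant $R$ is given by a covering map of the sphere punctured at the Laplacian eigenvalues. For controllable agents, a Mahler measure below $R$ is sufficient, and it is necessary when only one eigenvalue of the agent lies outside the unit circle. The constant strictly exceeds the gain-margin bound $(\sqrt\kappa+1)/(\sqrt\kappa-1)$. On the unit-weight ring of even length $m\ge4$ it equals $\exp(\pi\tan(\pi/m))$, so on the four-node ring the bound rises from $3$ to $e^\pi$. For scalar agents whose pole $a$ increases to $R$, the least worst-case mean square disagreement grows as $\exp\big((1+o(1))\sqrt{C/\ln(R/a)}\big)$, and we identify $C$. The sufficient condition carries over to distributed Kalman filtering.

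## 1. Introduction

A basic question about multi-agent systems is how unstable the agents may be if a given network is to keep them synchronized. For single-input agents in discrete time, instability is usually measured by the Mahler measure $M(S)$, the product of the moduli of the unstable eigenvalues of the system matrix $S$. The network is summarized by the ratio $\kappa$ of its largest and smallest nonzero Laplacian eigenvalues. You and Xie (2011) showed that a constant gain achieves consensus if

$$M(S)<\frac{\kappa+1}{\kappa-1}. \tag{1}$$

Yan, Mo and Ishii (2022a,b) proved that (1) remains sufficient with event-triggered communication and arbitrarily correlated noises of bounded covariance. From this they built a distributed estimator whose local estimates average to the Kalman estimate.

On the other hand, Gu, Marinovici and Lewis (2012) found that a dynamic filter relaxes (1). Their approach, also taken by Qi, Qiu and Chen (2017), treats the Laplacian eigenvalue as an uncertain gain in an interval. Optimizing the gain margin leads to

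$$M(S)<\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{2}$$

A fixed graph, however, has only finitely many eigenvalues. For the related problem of fast averaging, Yi, Chai and Zhang (2021) showed that the analogue of (2) is optimal over an interval. They also beat it numerically on a nine-node star, and left longer memories on fixed graphs open. To our knowledge, the best constant for stable filters on a fixed graph has not been determined.

In this work, we determine that constant (Theorem 1). We show that it always exceeds the bound in (2), and evaluate it for even rings and for graphs with two distinct nonzero eigenvalues (Theorem 2). For scalar agents under the noise class of Yan et al., we find the exact logarithmic growth of the optimal error near the limit (Theorem 3). Theorem 4 applies the design to estimation.

The analytic tools have classical origins. Subordination to the modular function goes back to Hurwitz and Carathéodory (see Nehari, 1952). Omitted-value theorems are used for simultaneous stabilization by Blondel (1994), and Eremenko (2012) explains how Carathéodory's theorem solves a three-plant problem. Lemma 2 adapts that idea to an arbitrary spectrum. Lemma 3 is a half-plane capacity computation (see Lawler, 2005), and its inverse-square law parallels the expansions of hyperbolic metrics in Wolpert (1990).

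## 2. Problem Formulation

Following Yan et al. (2022a), consider $m$ agents

$$\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+L_iz_i(k),$$

with $\eta_i\in\mathbb R^n$ and $u_i\in\mathbb R$. The noises have zero mean and uniformly bounded covariance, and may be correlated in any way. The graph $\mathcal G$ has weights $a_{ij}=a_{ji}\ge0$ and Laplacian eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_m$.

**Assumption 1.** The pair $(S,B)$ is controllable, $S$ has an eigenvalue of modulus at least one, and $\kappa=\mu_m/\mu_2>1$.

This assumption holds throughout. When $\kappa=1$, condition (1) already imposes no restriction.

Let $\bar\eta=\frac1m\sum_i\eta_i$. A protocol *synchronizes* the agents if the following hold for all initial states $\eta_i(0)$ and all such noises:

1. **Consistency:** $\bar\eta(k+1)=S\bar\eta(k)+\frac1m\sum_iL_iz_i(k)$.
2. **Consensus:** $\sup_{i,k}\mathbb E\|\eta_i(k)-\bar\eta(k)\|^2<\infty$.

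### 2.1 Event-triggered communication and filtered control

Every agent runs the same real filter, of any finite order:

$$\theta_i(k+1)=E\theta_i(k)+N\eta_i(k),\qquad s_i(k)=\Gamma_0\eta_i(k)+\Gamma_1\theta_i(k),\qquad\theta_i(0)=0.$$

The filter is *stable*, meaning that $E$ has spectral radius below one. It therefore adds no growing mode to the synchronized motion. In the delay variable $w$, its transfer function is $\Gamma(w)=\Gamma_0+w\Gamma_1(I-wE)^{-1}N$. The control input is

$$u_i(k)=\sum_ja_{ij}\big(\hat s_j(k)-\hat s_i(k)\big), \tag{3}$$

where $\hat s_i$ is the copy of $s_i$ that agent $i$ and its neighbors compute from its broadcasts. We allow any triggering rule for which, with some finite tolerance $c$,

$$|\epsilon_i(k)|\le c,\qquad\epsilon_i=\hat s_i-s_i. \tag{4}$$

Full transmission has $c=0$. The predictor and trigger of Yan et al., applied to $(\eta_i,\theta_i)$, also satisfy (4). Their controller is the case of constant $\Gamma(w)$.

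## 3. Performance Analysis

Write $\mathbb D$ for the open unit disc and $\mathbb H$ for the upper half-plane. A meromorphic function is called *real* if it commutes with conjugation. Put

$$\Delta(w)=\det(I-wS),\qquad\chi_j(w)=\Delta(w)+\mu_jw\,\Gamma(w)\operatorname{adj}(I-wS)B,\quad j=2,\dots,m.$$

The first lemma reduces the problem to the zeros of these functions.

**Lemma 1.** *If no $\chi_j$ vanishes in $\overline{\mathbb D}$, then (3) synchronizes the agents under every rule satisfying (4). If it does so under some such rule, then no $\chi_j$ vanishes in $\mathbb D$.*

**Proof.** The inputs sum to zero, which gives consistency. Let $\phi$ be a unit Laplacian eigenvector for $\mu_j$, and put $v=\sum_i\phi_i(\eta_i,\theta_i)$. Then

$$v(k+1)=\mathcal A_jv(k)+\begin{bmatrix}\sum_i\phi_i(L_iz_i-\mu_jB\epsilon_i)(k)\\0\end{bmatrix},\qquad\mathcal A_j=\begin{bmatrix}S-\mu_jB\Gamma_0&-\mu_jB\Gamma_1\\N&E\end{bmatrix}.$$

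A Schur complement gives $\det(I-w\mathcal A_j)=\det(I-wE)\chi_j(w)$. Under the first hypothesis, every $\mathcal A_j$ is therefore stable. Its input is bounded in $L^2$, so $v$ is bounded in $L^2$ by Minkowski's inequality. Summing over an orthonormal eigenbasis of $\mathbf 1^\perp$ gives consensus.

Conversely, consensus and the stability of $E$ make $v$ bounded in $L^2$. Suppose that $\mathcal A_j$ has an eigenvalue $\lambda$ with $|\lambda|>1$ and left eigenvector $l$. The $\eta$-part of $l$ is nonzero, since $E$ is stable. With zero noise, (4) gives

$$|lv(k+1)|\ge|\lambda|\,|lv(k)|-c'$$

for a constant $c'$. Initial states with $|lv(0)|>c'/(|\lambda|-1)$ then cause divergence. $\square$

### 3.1 The sharp condition

Let $X$ be the Riemann sphere with all Laplacian eigenvalues removed, including $0$. It has at least three punctures. We use the following standard facts on uniformization (see Hubbard, 2006).

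There is a holomorphic universal covering $\Pi:\mathbb H\to X$ for which a small loop around $0$ corresponds to $\tau\mapsto\tau+2\pi$. Thus

$$\Pi(\tau)=J(e^{i\tau}),$$

where $J$ is meromorphic in $\mathbb D$ with a simple zero at $0$, and $J:\mathbb D\setminus\{0\}\to X$ is a covering of infinite degree. The normalization $J'(0)<0$ makes $J$ unique, and hence real.

Being locally injective, $J$ maps $(-1,1)$ monotonically into the arc of $\mathbb R\cup\{\infty\}$ that runs from $\mu_2$ through $0$ and $\infty$ to $\mu_m$. By uniqueness of lifts, the negative real axis lifts from $0$ to a real segment. Hence $J$ has exactly one real pole $q_0$, and $q_0\in(0,1)$. Define

$$R=R(\mathcal G)=1/q_0.$$

**Lemma 2.** *Let $\psi$ be real and meromorphic in $\mathbb D$. Suppose that it omits $\mu_2,\dots,\mu_m$, has a pole at $0$, and has only one zero $w_1$, of order $\nu$. Then $\psi=J\circ f$ for a holomorphic $f:\mathbb D\to\mathbb D$ with $f(w_1)=0$ and $f(0)=q_0$. Moreover,*

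$$|w_1|^{-\nu}\le R,$$

*and the inequality is strict if $\psi$ has finitely many poles.*

**Proof.** By symmetry, $w_1$ is real. Near $w_1$, define $f=J^{-1}\circ\psi$ using the local inverse of $J$ at $0$. A small punctured disc around $w_1$ carries the fundamental group of $\mathbb D\setminus\{w_1\}$, so the lifting criterion extends $f$ to all of $\mathbb D$.

The function $f$ is real near $w_1$, and therefore everywhere. Thus $f(0)$ is a real pole of $J$, which must be $q_0$. Since $f$ vanishes to order $\nu$ at $w_1$, the Schwarz lemma gives $q_0\le|w_1|^\nu$.

In the case of equality, $f$ is a unimodular multiple of a power of a disc automorphism. It is then onto $\mathbb D$, and $\psi$ has infinitely many poles because $J$ does. $\square$

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $M(S)<R$, some finite impulse response filter makes (3) synchronize the agents under every rule satisfying (4).*
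2. *Suppose that $S$ has exactly one eigenvalue outside the closed unit disc, of any multiplicity. If $M(S)\ge R$, no stable filter makes (3) synchronize the agents under any rule satisfying (4).*

*In particular, $R$ is the largest constant that can replace the right-hand side of (1) for this class of protocols.*

**Proof.** (1) Let $w_1,\dots,w_\nu$ be the zeros of $\Delta$ in $\overline{\mathbb D}$, with multiplicity. Choose $r>1$ so that $r^nM(S)<R$ and $\Delta$ has no other zero in $|w|<r$. The Blaschke product

$$b(w)=\prod_{l=1}^{\nu}\frac{r(w_l-w)}{r^2-\bar w_lw}$$

is real, and $|b(0)|=r^{-\nu}/M(S)>q_0$. Therefore

$$\psi(w)=J\big(q_0\,b(w)/b(0)\big) \tag{5}$$

is real and meromorphic in $|w|<r$. It has a pole at $0$, omits $\mu_2,\dots,\mu_m$, and has the same zeros as $\Delta$, with multiplicity. Hence $g=-\Delta/(w\psi)$ is holomorphic in $|w|<r$.

The functions

$$\Delta+\mu_jwg=\Delta\,(1-\mu_j/\psi)$$

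have no zero in that disc. At a zero of $\Delta$ they equal $-\mu_j\Delta/\psi\ne0$, and elsewhere both factors are nonzero. They remain zero-free on $\overline{\mathbb D}$ when $g$ is replaced by a sufficiently long Taylor polynomial $\tilde g$.

By controllability, the entries of $\operatorname{adj}(I-wS)B$ form a basis of the polynomials of degree below $n$. Choose a real row $\gamma$ with $\gamma\operatorname{adj}(I-wS)B=1$, set $\Gamma=\tilde g\gamma$, and apply Lemma 1.

(2) Let the eigenvalue be $\lambda$, with multiplicity $\nu$, and suppose that a filter synchronizes the agents. Define the real rational function

$$\psi=-\frac{\Delta}{w\,\Gamma\operatorname{adj}(I-wS)B}. \tag{6}$$

By Lemma 1, no $\chi_j$ vanishes in $\mathbb D$. So the numerator and denominator have no common zero there, and $\psi$ omits $\mu_2,\dots,\mu_m$. It has a pole at $0$, and its only zero in $\mathbb D$ is $1/\lambda$, of order $\nu$. Lemma 2 gives $M(S)=|\lambda|^\nu<R$. $\square$

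We next evaluate the constant. Let $\mathsf K(t)=\int_0^{\pi/2}(1-t\sin^2\vartheta)^{-1/2}d\vartheta$.

**Theorem 2.** *For every connected undirected graph with $\kappa>1$,*

$$\frac{\sqrt\kappa+1}{\sqrt\kappa-1}<R\le\exp\left(\pi\frac{\mathsf K(1/\kappa)}{\mathsf K(1-1/\kappa)}\right). \tag{7}$$

*Equality holds on the right if there are exactly two distinct nonzero eigenvalues. For the unit-weight ring of even length $m\ge4$,*

$$R=\exp\big(\pi\tan(\pi/m)\big). \tag{8}$$

**Proof.** The function

$$\frac{\mu_2+\mu_m}2-\frac{\mu_m-\mu_2}4\Big(w+\frac1w\Big)$$

maps $\mathbb D$ conformally onto the sphere minus $[\mu_2,\mu_m]$. Its zero is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so Lemma 2 gives the left inequality.

Suppose next that the spectrum is $\{0,\mu_2,\mu_m\}$. The Möbius map

$$\beta(\mu)=\frac{(\mu_m-\mu_2)\mu}{\mu_m(\mu-\mu_2)}$$

sends $0,\mu_m,\mu_2$ to $0,1,\infty$, and $\beta'(0)<0$. By uniqueness, $\beta\circ J$ is the elliptic modular function $16q-128q^2+\cdots$. This function takes the value $t\in(0,1)$ at $q=\exp(-\pi\mathsf K(1-t)/\mathsf K(t))$ (Nehari, 1952). Since $\beta(\infty)=1-1/\kappa$, we obtain equality in (7).

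For a general spectrum, apply Lemma 2 for the three punctures $\{0,\mu_2,\mu_m\}$ to $\psi(w)=J\big((q_0-w)/(1-q_0w)\big)$. This gives the right inequality.

For the ring, let $Q\subset\mathbb D$ be the ideal hyperbolic polygon whose vertices are the $m$th roots of unity. Let $\omega:Q\to\mathbb D$ be the Riemann map with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry, it fixes the vertices and maps the upper half $Q^+$ onto the upper half-disc.

Since $m$ is even, $Q^+$ is itself an ideal polygon. The function $2-\omega-1/\omega$ maps it conformally onto a half-plane. Its vertices go to the eigenvalues $2-2\cos(2\pi l/m)$, $0\le l\le m/2$, and the center of $Q$ goes to $\infty$. Repeated reflection in the sides extends this function to a universal covering of $X$.

Pass from $\zeta\in\mathbb D$ to $\tau=iy(1+\zeta)/(1-\zeta)$, with $y>0$. The vertex over $0$ moves to infinity, and the center moves to $iy$. The two sides at that vertex lie on $\operatorname{Re}\tau=0$ and $\operatorname{Re}\tau=-y\cot(\pi/m)$. The product of their reflections corresponds to a loop around $0$, so our normalization requires $2y\cot(\pi/m)=2\pi$. The imaginary axis above $iy$ maps to the negative reals. Hence $q_0=e^{-y}$, which is (8). $\square$

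**Remark 1.** On the unit-weight star with $m\to\infty$ nodes, the logarithms of the bounds (1) and (2) are asymptotic to $2/m$ and $2/\sqrt m$. The spectrum is $\{0,1,m\}$, so Theorem 2 gives the much larger value $\ln R\sim\pi^2/\ln(16m)$.

### 3.2 The optimal error near the limit

We now take scalar agents with $S=a\in(1,R)$, $B=L_i=1$ and zero initial states. Fix a tolerance $c\ge0$, and equip each filter with any rule satisfying (4). Let

$$\Xi=\sup\,\mathbb E\,(\eta_i(k)-\bar\eta(k))^2,$$

where the supremum is over $i$, $k$ and all zero-mean noises with variances at most one. Let $\Xi^*(a)$ be the infimum of $\Xi$ over stable filters.

A small error will force the function $\psi$ in (6) to stay away from the eigenvalues. We therefore need the standard description of $\Pi$ near the other punctures (Beardon, 1983; Hubbard, 2006).

Let $\mathcal C\subset\mathbb R$ be the set of cusps, that is, parabolic fixed points of deck transformations, lying over the nonzero eigenvalues. For $p\in\mathcal C$, define $d_p>0$ by requiring that the stabilizer of $p$ act on $-d_p/(\tau-p)$ as the translations by $2\pi\mathbb Z$. Let $D_p(\ell)$ be the closed disc of diameter $d_p/\ell$ that is tangent to $\mathbb R$ at $p$ from above. Put $K_\ell=\mathbb H\cap\bigcup_pD_p(\ell)$.

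For $\ell\ge\ell_0$, with $\ell_0$ large, these discs are disjoint and lie below the line $\operatorname{Im}\tau=y_0:=\ln R$. The family is invariant under $\tau\mapsto\tau+2\pi$ and $\tau\mapsto-\bar\tau$. The function $\exp(-id_p/(\tau-p))$ is a local coordinate at the eigenvalue under $p$. The set $K_\ell$ is the full preimage of the closed coordinate discs of radius $e^{-\ell}$. It is therefore closed in $\mathbb H$, and for a constant $C_0$,

$$\min_{j\ge2}|1-\mu_j/\Pi|\le C_0e^{-\ell}\ \text{ on }K_\ell,\qquad\min_{j\ge2}|1-\mu_j/\Pi|\ge C_0^{-1}e^{-\ell}\ \text{ off }K_\ell. \tag{9}$$

Comparing areas gives $\sum_{0\le p<2\pi}d_p^2<\infty$. By periodicity, the constant

$$C(\mathcal G)=\frac{\pi^2}3\sum_{p\in\mathcal C}\frac{d_p^2\,y_0}{p^2+y_0^2} \tag{10}$$

is finite and positive.

Let $U_\ell$ be the component of $\mathbb D\setminus\exp(iK_\ell)$ that contains $0$. Every removed piece is attached to the unit circle, so $U_\ell$ is simply connected. It is symmetric under conjugation and contains the disc $|q|\le q_0$. Let $G_\ell$ be its Green function with pole at $0$. Then $G_\ell(q_0)$ increases with $\ell$ and is strictly less than $\ln R$.

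**Lemma 3.** *As $\ell\to\infty$, we have $\ell^2\big(\ln R-G_\ell(q_0)\big)\to C(\mathcal G)/4$.*

**Proof.** On $V=\{\tau:e^{i\tau}\in U_\ell\}$, the function

$$H(\tau)=\operatorname{Im}\tau-G_\ell(e^{i\tau})$$

is bounded and harmonic, with boundary values $\operatorname{Im}\tau$. We must estimate $H(iy_0)$. In each comparison below, the difference is bounded above, so the maximum principle applies with the point at infinity ignored.

Put $\rho=d_p/\ell$. On $\mathbb H\setminus D_p(\ell)$, define

$$h_p(\tau)=\operatorname{Im}\left[\tau-\frac{\pi\rho}2\coth\frac{\pi\rho}{2(\tau-p)}\right].$$

The argument of $\coth$ ranges over the strip $-\pi/2<\operatorname{Im}<0$, and $\coth$ is real on both edges. So $h_p$ is bounded and harmonic, with boundary values $\operatorname{Im}\tau$. Since $|\tau-p|\le\rho$ on the disc, the maximum principle gives

$$0\le h_p(\tau)\le\operatorname{Im}\tau\cdot\min\left\{1,\frac{d_p^2}{\ell^2|\tau-p|^2}\right\}. \tag{11}$$

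The expansion $\coth t=1/t+t/3+O(t^3)$ gives

$$\ell^2h_p(iy_0)\longrightarrow\frac{\pi^2}{12}\,\frac{d_p^2\,y_0}{p^2+y_0^2}. \tag{12}$$

By (11), the sum $\sum_ph_p$ converges locally uniformly in $V$. Every finite boundary point of $V$ lies on $\mathbb R$ or on one of the discs, so $H\le\sum_ph_p$. Dominated convergence and (12) yield $\limsup\ell^2H(iy_0)\le C(\mathcal G)/4$.

For the reverse bound, fix a finite set $I\subset\mathcal C$. Every $\tau$ is at least a fixed distance from all but at most one point of $I$. Hence (11) gives, uniformly in $\tau$,

$$\sum_{p\in I}h_p(\tau)\le\big(1+O(\ell^{-2})\big)\operatorname{Im}\tau.$$

Comparing boundary values, we get $\sum_{p\in I}h_p\le(1+O(\ell^{-2}))H$ in $V$. Apply (12), and then let $I$ increase to $\mathcal C$. $\square$

**Theorem 3.** *Fix a connected undirected graph with $\kappa>1$ and a tolerance $c\ge0$. For scalar agents under (3) with stable filters,*

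$$\lim_{a\uparrow R}\sqrt{\ln(R/a)}\;\ln\Xi^*(a)=\sqrt{C(\mathcal G)}. \tag{13}$$

*If there are exactly two distinct nonzero eigenvalues, then*

$$C(\mathcal G)=32\pi^2\sum_{l=1,3,5,\dots}\frac{\coth(l\ln R)}{l^3}. \tag{14}$$

**Proof.** *Step 1: reduction to an impulse response.* Write $w/\chi_j(w)=\sum_{t\ge1}T_{j,t}w^t$, and put $\Lambda=\max_j\sum_t|T_{j,t}|$. We claim that

$$\Lambda^2/m\le\Xi\le m^2(1+\mu_mc)^2\Lambda^2. \tag{15}$$

For a unit eigenvector $\phi$ belonging to $\mu_j$,

$$\phi^T\eta(k)=\sum_{t<k}T_{j,k-t}\,\phi^T\big(z(t)-\mu_j\epsilon(t)\big).$$

Minkowski's inequality and summation over the modes give the upper bound.

For the lower bound, fix $k$ and $Y\ge1$. Let $Z$ equal $Y$ or $-Y$, each with probability $1/(2Y^2)$, and let it equal zero otherwise. The noise

$$z_i(t)=Z\phi_i\operatorname{sgn}T_{j,k-t}\quad(t<k),\qquad z_i(t)=0\quad(t\ge k)$$

is admissible. When $Z\ne0$, regardless of the triggering rule,

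$$|\phi^T\eta(k)|\ge(Y-\mu_mc\sqrt m)\sum_{t=1}^k|T_{j,t}|.$$

Also $\mathbb E(\phi^T\eta(k))^2\le m\Xi$. Letting $Y\to\infty$ and then $k\to\infty$ proves (15).

*Step 2: lower bound.* Take any filter with $\Xi<\infty$. By (15), $|\chi_j|\ge(m\Xi)^{-1/2}$ in $\mathbb D$. As in the proof of Theorem 1, Lemma 2 applies to the function $\psi$ in (6). Moreover,

$$|1-\mu_j/\psi|=\frac{|\chi_j|}{|1-aw|}\ge\frac1{(1+R)\sqrt{m\Xi}}.$$

Put $\ell=\frac12\ln\Xi+C_1$, with $C_1$ large and depending only on the graph. Since $\Lambda\ge1$, we have $\Xi\ge1/m$ and hence $\ell\ge\ell_0$.

By (9), the lift $f$ of $\psi$ avoids $\exp(iK_\ell)$, so it maps $\mathbb D$ into $U_\ell$. It satisfies $f(1/a)=0$ and $f(0)=q_0$. Composing with a Riemann map of $U_\ell$ and using the Schwarz lemma gives

$$\ln a\le G_\ell(q_0).$$

As $a\uparrow R$, this forces $\ell\to\infty$ uniformly over filters. Lemma 3 then gives $\ln(R/a)\ge(1-o(1))C(\mathcal G)/(4\ell^2)$, which is the lower bound in (13).

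*Step 3: upper bound.* Fix $\delta>0$, and set

$$\ell=\frac{1+\delta}2\sqrt{\frac{C(\mathcal G)}{\ln(R/a)}},\qquad r=\exp(\ell^{-3}),\qquad q_\ell=e^{-G_\ell(q_0)}.$$

Lemma 3 shows that $ar<1/q_\ell$ for $a$ close to $R$. Let $\Phi:\mathbb D\to U_\ell$ be the Riemann map with $\Phi(0)=0$ and $\Phi'(0)>0$. It is real, and $\Phi(q_\ell)=q_0$.

Repeat construction (5) with $J\circ\Phi$ and $q_\ell$ in place of $J$ and $q_0$. The functions $(1-aw)(1-\mu_j/\psi)$ are holomorphic and zero-free in $|w|<r$. By (9), their moduli are at least $(a-1)C_0^{-1}e^{-\ell}$ on $|w|=\sqrt r$, and hence inside that circle.

A sufficiently long Taylor truncation of the filter preserves half of this bound. Cauchy's estimates then give

$$\Lambda\le\frac{2C_0e^{\ell}}{(a-1)(1-r^{-1/2})}=O(\ell^3e^\ell).$$

By (15), $\ln\Xi^*(a)\le2\ell+O(\ln\ell)$. Letting $\delta\to0$ completes (13).

*Step 4: two nonzero eigenvalues.* Here $\beta\circ\Pi$ is the modular function of $\tau/\pi$. Its deck group is the principal congruence group of level two, all of whose cusps have width two. The cusps in $\mathcal C$ are $p=\pi b/l$, with $l>0$ odd, $b\in\mathbb Z$ and $\gcd(b,l)=1$. They have $d_p=\pi^2/l^2$. The summand in (10) is therefore

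$$\frac{\pi^4y_0}{l^2(\pi^2b^2+y_0^2l^2)}.$$

It is homogeneous of degree $-4$ in $(b,l)$. Dropping coprimality thus multiplies the sum by $1+3^{-4}+5^{-4}+\dots=\pi^4/96$. The identity $\sum_{b\in\mathbb Z}(\pi^2b^2+t^2)^{-1}=(\coth t)/t$ now gives (14). $\square$

## 4. Application to Event-Based Distributed State Estimation

Consider the setting of Yan et al. A linear Gaussian plant with state $x(k)$ and matrix $A$ is monitored by $m$ scalar sensors. The system is jointly observable, and its steady-state Kalman filter is stable, with estimate $\hat x(k)$ and $\hat x(0)=0$. We keep their first phase, which needs no communication.

**Lemma 4 (Yan et al., 2022b, Section III and Lemma 4).** *There are a controllable single-input pair $(S,B)$, where $S$ has the same unstable eigenvalues as $A$, and matrices $F_j$ with the following property. From its own measurements, sensor $j$ computes a zero-mean signal $z_j$ of bounded variance such that*

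$$\hat\xi_j(k+1)=S\hat\xi_j(k)+Bz_j(k),\qquad\hat\xi_j(0)=0,\qquad\hat x(k)=\sum_jF_j\hat\xi_j(k).$$

We choose the freely assignable eigenvalues of $S$ to be real and use the controllable canonical form, so that all quantities can be taken real.

In the second phase, sensor $i$ runs $m$ copies of the synchronization protocol from zero initial states:

$$\eta_{i,j}(k+1)=S\eta_{i,j}(k)+Bu_{i,j}(k)+\mathbf 1_{\{i=j\}}Bz_j(k).$$

Each copy uses (3) and (4). The local estimate is $\breve x_i=m\sum_jF_j\eta_{i,j}$.

**Theorem 4.** *In this setting, suppose that $A$ has an eigenvalue of modulus at least one, $\kappa>1$, and $M(A)<R$. With the filter of Theorem 1, the local estimates average to $\hat x(k)$ at every time, and each has bounded mean square error.*

**Proof.** Let $\bar\eta_j=\frac1m\sum_i\eta_{i,j}$. Consistency gives $m\bar\eta_j=\hat\xi_j$, and hence

$$\breve x_i-\hat x=m\sum_jF_j(\eta_{i,j}-\bar\eta_j).$$

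These differences sum to zero over $i$. They are bounded in mean square by Theorem 1, since $M(S)=M(A)$. The Kalman error $\hat x-x$ is bounded in mean square as well. $\square$

## 5. Numerical Example

The table evaluates the three bounds on unit-weight graphs. The first row is the network used by Yan et al. (2022a).

| Graph | Constant gain (1) | Gain margin (2) | Sharp constant $R$ |
|---|---|---|---|
| Ring, 4 nodes | 3 | 5.83 | $e^\pi\approx23.14$ |
| Ring, 6 nodes | 1.67 | 3 | 6.13 |
| Ring, 8 nodes | 1.34 | 2.24 | 3.67 |
| Star, 100 nodes | 1.02 | 1.22 | 3.81 |

On the four-node ring, whose nonzero eigenvalues are $2$ and $4$, a third-order filter already goes well beyond (2). For scalar agents, put $\alpha=a(2^{1/4}-1)/(2^{1/4}+1)$ and

$$\Gamma(w)=\frac{4\alpha(1+\alpha^2w^2)}{e(w)},\qquad e(w)=\frac{2(1-\alpha w)^4-(1+\alpha w)^4}{1-aw}.$$

The numerator of $e$ vanishes where $\alpha w=(t-1)/(t+1)$ with $t^4=2$. The root $t=2^{1/4}$ gives $w=1/a$ and cancels. The other three satisfy $|\alpha w|\ge1$. The two closed-loop functions are $(1-\alpha w)^4/e(w)$ and $(1+\alpha w)^4/e(w)$.

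Hence the filter is stable and synchronizes the agents whenever $\alpha<1$, which includes all $1<a\le11.57$. Longer filters reach every $a<e^\pi$. By (13) and (14), the optimal error on this ring satisfies

$$\ln\Xi^*(a)\sim\frac{\sqrt{C}}{\sqrt{\pi-\ln a}}\quad\text{as }a\uparrow e^\pi,\qquad\sqrt C\approx18.26.$$

## 6. Conclusion

For identical stable filters with a bounded triggering error, the constant in the Mahler measure condition of Yan, Mo and Ishii can be raised to $R(\mathcal G)$ and no further. The improvement extends their estimator to more unstable plants. For scalar agents, the optimal worst-case error grows faster than any inverse power of the distance to the limit, at the rate given by Theorem 3.

The design requires the whole Laplacian spectrum, and we make no claim about how often the trigger fires. The converse results concern protocol (3). They do not cover unstable, agent-dependent or time-varying filters, or vector-valued coupling. For agents with several distinct eigenvalues outside the unit circle, $M(S)<R$ is proved only to be sufficient.
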